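# Minimax Robust Estimation for Spatial Models with Gaussian Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Gaussian random field with Gaussian (squared-exponential) covariance, observed on a grid of $N=n^d$ sites, when a proportion $\epsilon\le\epsilon_0<1/2$ of the values is replaced by an adversary. Suppose that there is no nugget and that the range $\phi$ is known up to a constant factor, is large enough given $\epsilon>0$, and satisfies $\phi^2\le n$. We prove that the minimax error is then of order $N^{-1/2}+\epsilon\phi^{-d}$ for the sill, and smaller by a factor $\phi^2$ for the logarithm of the range. For large $n<\phi^2$, which includes fixed-domain sampling, the outliers do not affect the rates. The matching bounds extend to sums of Gaussian models with distinct, comparable ranges and, on large enough grids, to a small known nugget. By contrast, for small $\epsilon$ the Robust Generalized Method of Wavelet Moments with any fixed set of scales can be given a bias of order $\epsilon$ for the sill, whatever the range. Its worst-case error can therefore be reduced by a factor of order at least $\phi^d$.

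**Keywords and phrases:** Minimax Lower Bounds, Latent Spatial Models, Patchy Outliers, Error Correction.

## 1. Introduction

The robust estimation of a spatial covariance from one realization is usually approached by bounding the influence of each observation. Guerrier and Molinari (2016) do so with the Robust Generalized Method of Wavelet Moments (RGMWM), which fits a model to M-estimates of the Wavelet Variance (WV). Their simulations include the Gaussian covariance model under patchy outliers and the sum of two such models under isolated outliers. For these models they could not compute the maximum likelihood estimator, and they had no robust competitor outside the wavelet-moment family. This leaves open how much better any method could be.

The aim of this paper is to answer that question for these models. For independent Gaussian observations, a proportion $\epsilon$ of outliers forces an error of order $\epsilon$ on every estimator of the variance, and bounded-influence estimators attain this order. The benchmark turns out to be very different for the Gaussian covariance. With range $\phi$ and no nugget, the unavoidable error on a large grid is of order $\epsilon\phi^{-d}$ for the sill and $\epsilon\phi^{-d-2}$ for the logarithm of the range.

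These rates come from a length scale much larger than the range. On a cube whose side is a small multiple of $\phi^2$, the field is exponentially close to a polynomial with far fewer coefficients than the cube has sites. The data thus form an error-correcting code, and outliers can be removed unless they fill a sizeable part of the cube. In effect, the adversary has to corrupt whole cubes, so that the bias is $\epsilon$ times the standard error within one cube. Our lower bound shows that patches with side of order $\phi^2$ suffice to cause this bias. To our knowledge, these are the first minimax rates for this model under contamination. Earlier work, including the sources of the tools we use, is discussed in Appendix A.

The paper proceeds as follows. Section 2 gives the conditions, the lower bound and an estimator which attains it. Section 3 compares these results with the RGMWM, and Section 4 specializes them to three sampling schemes. Section 5 concludes, and the proofs are in Appendices B to D.

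## 2. Minimax Robust Estimation for Latent Gaussian Models

Let $G=\{1,\dots,n\}^d$ and $N=n^d$. The uncontaminated data are $Y_t=X(t)+\tau Z_t$ for $t\in G$. Here the $Z_t$ are independent standard normal variables, and $X$ is an independent centered Gaussian field on $\mathbb R^d$ with

$$\operatorname{Cov}(X(t),X(t'))=\sum_{i=1}^K s_i\exp\left(-\frac{|t-t'|^2}{a_i\phi^2}\right).$$

The $i^{th}$ latent component has sill $s_i$ and range $\sqrt{a_i}\,\phi$. The parameter is $\boldsymbol\theta=(s_1,a_1,\dots,s_K,a_K)\in\boldsymbol\Theta$.

An *$\epsilon$-contamination* of $Y$ is any array $y$ which differs from $Y$ at no more than $\epsilon N$ sites. Let $\vartheta$ be a coordinate of $\boldsymbol\theta$. An estimator $\hat\vartheta$ has *error at most $\delta$* if, for every $\boldsymbol\theta\in\boldsymbol\Theta$, there is an event of probability at least $3/4$ on which

$$|\hat\vartheta(y)-\vartheta|\le\delta\quad\text{for every $\epsilon$-contamination $y$ of $Y$.}$$

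The minimax error $\mathcal E(\vartheta)$ is the infimum of these $\delta$ over all estimators. We work under the following conditions.

**(C1)** $\boldsymbol\Theta$ is a fixed product of nondegenerate compact intervals in $(0,\infty)$. The interval for $a_i$ lies strictly to the left of the interval for $a_{i+1}$.

**(C2)** The reference range $\phi\ge3$ and the noise level $\tau\in[0,1/\phi]$ are known.

**(C3)** $0\le\epsilon\le\epsilon_0$, where $\epsilon_0<1/2$ is fixed.

**(C4)** One of the following holds:

- **(a)** $n\ge\ell$, where $\lambda=\min\{\phi^2,\log(1/\tau)\}$ and $\ell=\phi\sqrt\lambda$;
- **(b)** $\tau=0$ and $n<\phi^2$, in which case we set $\lambda=\ell=n$.

Conditions **(C1)** and **(C2)** say that the ranges are distinct and known up to constant factors, and that the nugget is small. Condition **(C3)** allows any proportion of outliers below one half. In Condition **(C4)**, $\lambda$ is the order of the number of digits of the field that carry usable information. In case (a), $\ell$ is the distance at which a Gaussian bump of width $\phi$ falls below this precision.

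Throughout, $c$ and $C$ denote positive constants depending only on $d$, $K$, $\boldsymbol\Theta$ and $\epsilon_0$. Define

$$r(s_1)=\lambda^{-d/2},\qquad r(a_1)=\lambda^{-d/2-1},\qquad r(s_i)=r(a_i)=\lambda^{-d/4}\quad(i\ge2).$$

**Proposition 2.1.** *Under Conditions (C1) to (C4), every coordinate $\vartheta$ satisfies*

$$\mathcal E(\vartheta)\ge c\,r(\vartheta)\left\{\epsilon+(\ell/n)^{d/2}\right\}.$$

We now define an estimator which attains this bound. It uses constants $\beta,L,\kappa,\kappa'$, chosen in Appendix C as functions of $d,K,\boldsymbol\Theta,\epsilon_0$. Put $m=\lfloor\kappa\lambda\rfloor$, $k=\lfloor\beta m\rfloor$ and $[m]=\{1,\dots,m\}$. In case (a) let $h=H=\lceil\phi/\sqrt\lambda\rceil$. In case (b) let $h=1$ and $H=\phi/\sqrt\lambda$.

Pack $M=\lfloor n/(hm)\rfloor^d$ adjacent cubes of side $hm$ into $G$. Split each cube into $h^d$ interleaved *cells* of the form $B=t_B+h[m]^d$.

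**Step 1: correction.** In each cell, give weight one to every observation and set

$$\eta=e^{-Am}(h/H)^k,\qquad A=16d+2.$$

For $j=1,\dots,d$ in turn, apply the decoder of Lemma C.1, with tolerance $e^{11(j-1)m}\eta$, to all lines of the cell in direction $j$. This updates both the values and the weights. Let $w_B$ be the smallest final weight.

Interpolate the final values on $[k+1]^d$ by a polynomial of degree at most $k$ in each variable, and delete its monomials of total degree above $k$. Call the result $\hat p_B$. The number $\hat p_B(Hv/h)$ estimates $X(t_B+Hv)$.

**Step 2: wavelet moments.** Put $\Delta=H/\phi$, $\Lambda=m\Delta$ and $x_v=\Delta(v-\frac{m+1}2\mathbf 1)$. Compute the coefficients

$$\hat V_B(z,\xi)=\Delta^d\sum_{v\in[m]^d}\hat p_B(Hv/h)\,\psi_\xi(x_v-z),\qquad \psi_\xi(x)=\frac{e^{-|x|^2/2}}{(2\pi)^{d/2}}\{\cos(\xi\cdot x)+\sin(\xi\cdot x)\}.$$

The positions $z$ range over $\mathcal Z=L\mathbb Z^d\cap[-\Lambda/4,\Lambda/4]^d$. With $R=\kappa'\sqrt\lambda$, the frequency sets are $\Xi_j=\{(\sqrt j,0,\dots,0)\}$ for $0\le j<2K$, and

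$$\Xi_{2K}=\{\xi\in L\mathbb N^d:R\le|\xi|\le2R\},\qquad \Xi_{2K+1}=\{\xi\in L\mathbb N^d:3R\le|\xi|\le4R\}.$$

Let $\hat T_{B,j}$ be the average of $\log\hat V_B(z,\xi)^2-\mathbb E\log Z^2$ over $\mathcal Z\times\Xi_j$, where $Z$ is standard normal and $\log 0$ is read as $0$. Let $\hat\mu_j$ be a median of the $\hat T_{B,j}$ over cells, with weights $w_B$.

**Step 3: matching.** With $b_i=a_i/(a_i+4)$, define

$$\nu_{\boldsymbol\theta}(\xi)=\sum_{i=1}^Ks_ib_i^{d/2}e^{-b_i|\xi|^2},\qquad \mu_j(\boldsymbol\theta)=\frac1{|\Xi_j|}\sum_{\xi\in\Xi_j}\log\nu_{\boldsymbol\theta}(\xi).$$

The estimator is

$$\hat{\boldsymbol\theta}=\operatorname*{argmin}_{\boldsymbol\theta\in\boldsymbol\Theta}\sum_{j=0}^{2K+1}|\Xi_j|\,\{\hat\mu_j-\mu_j(\boldsymbol\theta)\}^2.\tag{2.1}$$

**Proposition 2.2.** *Assume Conditions (C1) to (C4) and $\epsilon>0$. There is $\lambda_0=\lambda_0(\epsilon,d,K,\boldsymbol\Theta,\epsilon_0)$ such that, whenever $\lambda\ge\lambda_0$, each coordinate $\hat\vartheta$ of the estimator (2.1) has error at most*

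$$C\,r(\vartheta)\left\{\epsilon+(\ell/n)^{d/2}\right\}.$$

Neither the estimator nor $C$ depends on $\epsilon$. In case (a) we have $\lambda\ge\log\phi$, so the requirement on $\lambda$ holds for all large $\phi$, uniformly in $n$ and $\tau$. Steps 1 and 2 need at most $dN$ linear programs, each with $\mathcal O(\lambda)$ variables and constraints, and $N\lambda^{\mathcal O(1)}$ further operations on real numbers.

**Corollary 2.1.** *Under the conditions of Proposition 2.2,*

$$\mathcal E(\vartheta)\asymp r(\vartheta)\left\{\epsilon+(\ell/n)^{d/2}\right\},$$

*with constants that do not depend on $\epsilon$, $\phi$, $\tau$ or $n$.*

## 3. Comparison with the RGMWM

Fix $J$ nonzero, finitely supported wavelet filters, with coefficients $W_{j,t}$ and WV vector $\boldsymbol\nu(\boldsymbol\theta)=[\nu_j^2(\boldsymbol\theta)]_{j\le J}$. The RGMWM estimates $\nu_j$ by a root of

$$\sum_t\chi(W_{j,t}/\nu_j)=0.$$

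It then minimizes $(\hat{\boldsymbol\nu}-\boldsymbol\nu(\boldsymbol\theta))^T\boldsymbol\Omega(\hat{\boldsymbol\nu}-\boldsymbol\nu(\boldsymbol\theta))$ over $\boldsymbol\Theta$. If there are several roots, we grant it the one nearest to the true value. We add two conditions.

**(C5)** $\chi$ is bounded and continuous, and $\bar\chi(x)=\mathbb E\chi(Z/x)$ satisfies $\bar\chi(1)=0$ and $\bar\chi'(1)\ne0$.

**(C6)** $\boldsymbol\nu(\cdot)$ is injective on $\boldsymbol\Theta$, and $\boldsymbol\Omega$ converges in probability to a fixed positive definite matrix.

Condition **(C5)** says that the M-estimator is Fisher consistent and has a bounded influence function. Condition **(C6)** corresponds to the identifiability and weighting conditions of Guerrier and Molinari (2016).

**Proposition 3.1.** *Let $\tau=0$, let $\boldsymbol\theta$ be interior to $\boldsymbol\Theta$, and assume (C1), (C5) and (C6). There are $c_*,\epsilon_*>0$, depending only on $\chi$, $\boldsymbol\theta$ and $\boldsymbol\Theta$, with the following property. For $0<\epsilon\le\epsilon_*$ and fixed $\phi$, there is an $\epsilon$-contamination consisting of one patch under which, as $n\to\infty$, the RGMWM estimate of each $s_i$ converges in probability to a value at distance at least $c_*\epsilon$ from $s_i$.*

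The constant $c_*$ does not depend on the range, the filters, their number or the weighting matrix. For large $\phi$ and $n\to\infty$, the worst-case error of the RGMWM therefore exceeds the minimax error by a factor of order at least $\phi^d$ for $s_1$, and at least $\phi^{d/2}$ for the other sills.

## 4. Applications

Table 1 evaluates Corollary 2.1 in three settings. An error in $a_i$ is equivalent to a relative error in the $i^{th}$ range.

| Setting | $s_1$ | $a_1$ | $s_i,a_i$ for $i\ge2$ |
|---|---|---|---|
| $\tau=0$, $n\ge\phi^2$ | $N^{-1/2}+\epsilon\phi^{-d}$ | $\phi^{-2}N^{-1/2}+\epsilon\phi^{-d-2}$ | $\phi^{d/2}N^{-1/2}+\epsilon\phi^{-d/2}$ |
| $\tau=0$, $n<\phi^2$ | $N^{-1/2}$ | $N^{-1/2-1/d}$ | $N^{-1/4}$ |
| $e^{-\phi^2}\le\tau\le1/\phi$, $n\to\infty$ | $\epsilon(\log\frac1\tau)^{-d/2}$ | $\epsilon(\log\frac1\tau)^{-d/2-1}$ | $\epsilon(\log\frac1\tau)^{-d/4}$ |

TABLE 1. *Order of the minimax error under the conditions of Proposition 2.2.*

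### 4.1. Application to Planar Models

Take $d=2$, $\tau=0$ and $n\to\infty$. For one Gaussian model, the optimal errors for the sill and the log range are of orders $\epsilon\phi^{-2}$ and $\epsilon\phi^{-4}$. For a sum of two, the shorter-range component keeps these rates, while both parameters of the other component have error of order $\epsilon\phi^{-1}$. The second component is harder to estimate because it is visible only at low frequencies.

### 4.2. Application to Fixed-Domain Sampling

Sampling a fixed noiseless field on an increasingly fine grid of the unit cube corresponds to $\phi\asymp n$. All parameters can then be estimated consistently even if $49\%$ of the observations are replaced. Since Proposition 2.1 includes $\epsilon=0$, the rates in the second row are also the best possible rates for uncontaminated data.

### 4.3. Application to Noisy Measurements

The third row describes how the gain depends on measurement precision. Within the stated range of $\tau$, the optimal bias decreases as a power of the number of accurate digits. Precision beyond order $\phi^2$ digits brings no further improvement in the rate.

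## 5. Conclusion

This paper established the minimax error, up to constants, for contaminated Gaussian covariance models and their sums. A bounded influence function is far from sufficient for optimality in these models. The optimal order is reached by correcting the data locally and then taking medians over whole cells.

The upper bound is asymptotic in $\lambda$, assumes exact arithmetic and has large constants. We make no claim about performance at the short ranges, $1.5$ and $2$, simulated by Guerrier and Molinari (2016). Our results also do not cover $\tau>1/\phi$, or a positive nugget with $n<\ell$.

## Appendix A: Short literature review

Robust estimators of second-order structure include the variogram estimator of Genton (1998), the WV estimator of Mondal and Percival (2012), and the RGMWM, whose time series theory is developed in Guerrier et al. (2020). These works do not give minimax bounds. Such bounds are available for covariance matrices estimated from independent vectors (Chen et al., 2018; Minasyan and Zhivotovskiy, 2023), where a term of order $\epsilon$ is unavoidable.

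Likelihood inference for the Gaussian covariance without outliers is studied by Loh and Lam (2000), Xu and Stein (2017) and, with a nugget on a fixed domain, Qaqish et al. (2026). We claim no novelty for the uncontaminated rates with $K=1$.

Two results on independent data are closest in spirit to ours. Qiao and Valiant (2018) show that when only whole batches can be corrupted, the optimal error is $\epsilon$ divided by the square root of the batch size. Liu et al. (2020) use linear redundancy among coordinates to repair corrupted entries before estimating a mean. In our problem no batches or exact linear constraints are given, and the task is to identify the effective batch size that the covariance creates.

Our decoder combines the algorithm of Welch and Berlekamp (1986) with the weighting scheme of Forney (1966). Noise-tolerant algebraic decoding over the reals appears in Arora and Khot (2003) and Bouland et al. (2021). Quek (2025) gives a linear programming version of the Welch–Berlekamp algorithm, and the first half of the proof of Lemma C.1 is a variant of it. Logarithms of squared wavelet coefficients are used by Mondal and Percival (2012).

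The transport distance in Appendix B is, up to normalization, Ornstein's $\bar d$-distance. Distances of this type were brought into robust statistics by Papantoni-Kazakos and Gray (1979). Truncating a white-noise representation is a standard device for smooth fields (see Muirhead and Vanneuville, 2020).

## Appendix B: Proof of the Lower Bound

For a positive definite $\Sigma$ and a symmetric $D$, let $\|D\|_\Sigma$ be the Frobenius norm of $\Sigma^{-1/2}D\Sigma^{-1/2}$. This norm does not increase when $\Sigma$ increases. Let $\mathrm{TV}(\Sigma,\Sigma')$ be the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$. Let $\mathcal W(\Sigma,\Sigma')$ be the infimum, over couplings of these laws, of the expected number of coordinates that differ. Then $\mathcal W$ is a metric and $\mathcal W\le N\,\mathrm{TV}$.

### B.1. Local Changes of Covariance

**Lemma B.1.** *Let $\Sigma_u$, $0\le u\le\delta$, be a smooth path of positive definite matrices.*

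*(i) If $\|\dot\Sigma_u\|_{\Sigma_u}\le b$ for all $u$, then $\mathrm{TV}(\Sigma_0,\Sigma_\delta)\le b\delta$.*

*(ii) Suppose that each $\dot\Sigma_u$ is a finite sum of symmetric matrices $D_j$, supported on sets $A_j\times A_j$, with $\sum_j|A_j|\,\|D_j\|_{\Sigma_u}\le b$. Then $\mathcal W(\Sigma_0,\Sigma_\delta)\le b\delta$.*

*Proof.* Suppose that $\|D\|_\Sigma\le1/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence of $\mathcal N(0,\Sigma+D)$ from $\mathcal N(0,\Sigma)$ is at most $\|D\|_\Sigma^2/2$. Pinsker's inequality gives $\mathrm{TV}(\Sigma,\Sigma+D)\le\|D\|_\Sigma$.

If $D$ is supported on $A_j\times A_j$, the two laws have the same marginal outside $A_j$. Draw these coordinates once and couple the two conditional laws maximally. The vectors then differ with probability $\mathrm{TV}(\Sigma,\Sigma+D)$, and only inside $A_j$. Hence $\mathcal W(\Sigma,\Sigma+D)\le|A_j|\,\|D\|_\Sigma$.

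Now pass from $\Sigma_u$ to $\Sigma_{u+v}$ by adding the matrices $vD_j$ one at a time, followed by a remainder of order $v^2$. This gives $\mathcal W(\Sigma_u,\Sigma_{u+v})\le bv+o(v)$ as $v\downarrow0$. The continuous function $u\mapsto\mathcal W(\Sigma_0,\Sigma_u)$ thus has upper right derivative at most $b$, which proves (ii). The same argument proves (i). $\square$

We call $\sum_j|A_j|\,\|D_j\|_\Sigma$ the *cost* of a decomposition. Let $\Sigma$ be the covariance matrix of $Y$ and write $r=r(\vartheta)$. We prove two claims, uniformly over $\boldsymbol\Theta$:

$$\|\partial_\vartheta\Sigma\|_\Sigma\le C(n/\ell)^{d/2}/r,\tag{B-1}$$

$$\text{in case (a), }\partial_\vartheta\Sigma\text{ has a decomposition of cost at most }CN/r.\tag{B-2}$$

### B.2. The Claims in Case (a)

Here $1\le\log\phi\le\lambda\le\phi^2$. Let $\vartheta$ belong to component $i$, and put $\iota=0$ if $\vartheta=s_i$ and $\iota=1$ if $\vartheta=a_i$. Set

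$$F(t)=e^{-|t|^2/(a_i\phi^2)},\qquad q_0(x)=\left(\frac4{\pi a_i\phi^2}\right)^{d/4}e^{-2|x|^2/(a_i\phi^2)}.$$

Direct calculation gives

$$F(t-t')=\int q_0(t-x)q_0(t'-x)\,dx,\qquad \partial_{a_i}F=\frac d{2a_i}F+\frac{\phi^2}4\nabla^2F.$$

Therefore $\partial_\vartheta\Sigma$ is a linear combination, with bounded coefficients, of at most $d+1$ matrices $\Gamma=\Gamma_{\mathbb R^d}$, where

$$\Gamma_U=\int_U\mathbf q_x\mathbf q_x^T\,dx,\qquad\mathbf q_x=(q(t-x))_{t\in G}.$$

The kernel $q$ is either $q_0$ or, when $\iota=1$, one of the $\phi\,\partial_jq_0$. In each case $|q(x)|\le C\phi^{-d/2}e^{-c|x|^2/\phi^2}$. It suffices to prove the claims for one such $\Gamma$.

*Spectral bounds.* Let $f$ and $g$ be the lattice spectral densities corresponding to $\Sigma$ and $\Gamma$, with respect to the normalized measure $d\bar\omega$ on $[-\pi,\pi]^d$. By Poisson summation, the density corresponding to $F$ is

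$$(\pi a_i\phi^2)^{d/2}\sum_{l\in\mathbb Z^d}e^{-a_i\phi^2|\omega+2\pi l|^2/4}.$$

For a derivative kernel, each term has the extra factor $\phi^2(\omega_j+2\pi l_j)^2$. Put $u=\phi^2|\omega|^2$. Since $|\omega+2\pi l|^2-|\omega|^2\ge4\pi^2\sum_j|l_j|(|l_j|-1)$, we obtain

$$g\le C\phi^d(1+u)^\iota e^{-a_iu/4},\qquad f\ge\tau^2+c\phi^de^{-a_1u/4}\ge e^{-C_0\lambda}$$

for a constant $C_0$. For $i\ge2$, Condition (C1) gives $g/f\le Ce^{-cu}$. For $i=1$ we have

$$g/f\le C\lambda^\iota e^{-cu/\lambda}.$$

Indeed, $g/f\le C(1+u)^\iota$ gives this bound for $u\le C\lambda$, which covers all frequencies if $\lambda=\phi^2$. Otherwise $\phi^d\tau^{-2}\le e^{(d+2)\lambda}$, so that $g/f\le C(1+u)^\iota e^{-a_1u/8}$ for $u\ge8(d+2)\lambda/a_1$.

Let $S=\sup g/f$ and $I=\int(g/f)\,d\bar\omega$. Integrating these bounds gives, for every coordinate,

$$S\le C\lambda,\qquad SI\ell^d\le Cr^{-2}.\tag{B-3}$$

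*Norm of a piece.* We have $0\preceq\Gamma_U\preceq\Gamma\preceq S\Sigma$, and hence $\|\Gamma_U\|_\Sigma^2\le S\operatorname{tr}(\Sigma^{-1}\Gamma_U)$. Let $\hat q_x(\omega)=\sum_{t\in\mathbb Z^d}q(t-x)e^{-\mathrm it\cdot\omega}$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\mathbf q_x^T\Sigma^{-1}\mathbf q_x=\sup_{\mathbf v\neq0}\frac{(\mathbf v^T\mathbf q_x)^2}{\mathbf v^T\Sigma\mathbf v}\le\int\frac{|\hat q_x|^2}f\,d\bar\omega.$$

The integral of $|\hat q_x(\omega)|^2$ over $x$ in a unit cube equals $g(\omega)$. Thus, if $U$ is a union of unit lattice cubes,

$$\|\Gamma_U\|_\Sigma^2\le S\operatorname{tr}(\Sigma^{-1}\Gamma_U)\le SI\,|U|.\tag{B-4}$$

*Truncation.* Tile $\mathbb R^d$ by lattice cubes $Q$ of side $\lceil\ell\rceil$. Let $Q^+$ be the set of sites of $G$ within distance $C_1\ell$ of $Q$. Write $\Gamma_Q=D_Q+E_Q$, where $D_Q$ retains the entries in $Q^+\times Q^+$. With $|\cdot|_1$ denoting the sum of the absolute entries,

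$$\sum_Q|E_Q|_1\le2\sum_{t\in G}\int_{|x-t|>C_1\ell}|q(t-x)|\sum_{t'\in\mathbb Z^d}|q(t'-x)|\,dx\le CN\phi^de^{-cC_1^2\lambda}.$$

Since $\phi\le e^\lambda$ and $\ell\le e^{2\lambda}$, we can fix $C_1$ so large that

$$\lambda e^{C_0\lambda}\sum_Q|E_Q|_1\le CN\ell^{-d}.\tag{B-5}$$

For any symmetric $E$, both $\|E\|_\Sigma$ and $|\operatorname{tr}(\Sigma^{-1}E)|$ are at most $e^{C_0\lambda}|E|_1$.

Let $U$ be the union of the cubes with $Q^+\ne\emptyset$. As $n\ge\ell$, we have $|U|\le CN$. All other cubes have $\Gamma_Q=E_Q$. By (B-3) to (B-5) and $r\le1$,

$$\|\Gamma\|_\Sigma^2\le S\operatorname{tr}(\Sigma^{-1}\Gamma)\le SI|U|+CN\ell^{-d}\le CN\ell^{-d}r^{-2}.$$

This proves (B-1).

There are at most $CN\ell^{-d}$ cubes in $U$, and $|Q^+|\le C\ell^d$. The matrices $D_Q$ therefore have total cost at most

$$C\ell^d\sum_{Q\subset U}\left(\|\Gamma_Q\|_\Sigma+\|E_Q\|_\Sigma\right)\le CN/r.$$

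Split the remainder $\sum_QE_Q$ into its diagonal entries and its symmetric pairs of off-diagonal entries. Each piece involves at most two sites, so their total cost is at most $CN$ by (B-5). This proves (B-2).

### B.3. The Claim in Case (b)

Let $\rho_i$ be the density of $\mathcal N(0,(2/a_i)I_d)$. The covariance at lag $t$ is $\int e^{\mathrm i\omega\cdot t/\phi}\sum_is_i\rho_i(\omega)\,d\omega$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto the span of

$$e^{\mathrm i\omega\cdot t/\phi}\sqrt{\rho_1(\omega)},\qquad t\in\{0,\dots,n-1\}^d.$$

Since $\Sigma$ dominates the covariance matrix of the first component, $\|\partial_\vartheta\Sigma\|_\Sigma\le C\|\Pi g\Pi\|_{HS}$. Here the norm is the Hilbert–Schmidt norm, and $g=\partial_\vartheta(\sum_is_i\rho_i)/\rho_1$ acts by multiplication. We have $g=1$ for $s_1$, $|g|\le C(1+|\omega|^2)$ for $a_1$, and $|g|\le Ce^{-c|\omega|^2}$ otherwise.

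We first show that, for $d=1$, every unit vector $F=P\sqrt{\rho_1}$ in the range of $\Pi$ satisfies

$$\|\omega F\|_2^2+\|F'\|_2^2\le Cn.\tag{B-6}$$

As $\int_0^{\sqrt n}|P|^2\le e^{Cn}$, averaging provides $\omega_0\in[0,n^{-1/2}]$ such that $|P(\omega_j)|\le e^{Cn}$ at all nodes $\omega_j=\omega_0+j/\sqrt n$, $0\le j<n$. Put $z_j=e^{\mathrm i\omega_j/\phi}$. Since $\sqrt n<\phi$, for complex $w$ we have

$$|z_j-z_{j'}|\ge\frac{|j-j'|}{2\phi\sqrt n},\qquad|e^{\mathrm iw/\phi}-z_j|\le\frac{|w|+\sqrt n}\phi\,e^{|w|/\phi}.$$

The function $P(w)$ is a polynomial of degree below $n$ in $e^{\mathrm iw/\phi}$. Lagrange's formula therefore gives

$$|P(w)|\le e^{Cn+n|w|/\phi}\,\frac{\{4\sqrt n(|w|+\sqrt n)\}^{n-1}}{(n-1)!}\le e^{Cn+5\sqrt n|w|}.$$

Cauchy's estimate on circles of radius $\sqrt n$ now yields $\int|P^{(n)}|^2\rho_1\le(Cn)^n$.

Let $p_j$ be the coefficients of $P$ in the orthonormal Hermite polynomials of $\rho_1$, so that $\sum_j|p_j|^2=1$. Then

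$$\int|P^{(n)}|^2\rho_1=(a_1/2)^n\sum_{j\ge n}\frac{j!}{(j-n)!}|p_j|^2\ge(a_1/2)^n\sum_j(j-n)_+^n|p_j|^2.$$

Jensen's inequality gives $\sum_jj|p_j|^2\le Cn$. By the Hermite recurrence relations, the left side of (B-6) is at most $C\sum_j(j+1)|p_j|^2$. This proves (B-6).

In dimension $d$, the projection $\Pi$ is a tensor product and has rank $n^d$. By (B-6), $\Pi|\omega|^2\Pi$ has operator norm at most $Cn$. Hence $\|\Pi g\Pi\|_{HS}$ is at most $n^{d/2}$ for $s_1$, and at most $Cn^{d/2+1}$ for $a_1$.

In one dimension, (B-6) also gives $\|F\|_\infty^2\le2\|F\|_2\|F'\|_2\le C\sqrt n$. The kernel of $\Pi$ in dimension $d$ thus satisfies $\Pi(\omega,\omega)\le Cn^{d/2}$. For the remaining coordinates,

$$\|\Pi g\Pi\|_{HS}^2\le\int g(\omega)^2\,\Pi(\omega,\omega)\,d\omega\le Cn^{d/2}.$$

Since $\lambda=\ell=n$, these three bounds prove (B-1).

### B.4. Proof of Proposition 2.1

Choose two points of $\boldsymbol\Theta$ that differ only in $\vartheta$, by

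$$\delta=c\,r\max\{\epsilon,(\ell/n)^{d/2}\},$$

with $c$ small. If the maximum is attained by its second term, as it always is in case (b), then (B-1) and Lemma B.1 give $\mathrm{TV}\le1/4$. Otherwise (B-2) and Lemma B.1 give $\mathcal W\le\epsilon N/5$.

In either situation, using Markov's inequality in the second, there is a coupling $(Y,Y')$ whose members differ at no more than $\epsilon N$ sites with probability at least $3/4$. On this event $Y'$ is an $\epsilon$-contamination of both $Y$ and $Y'$. An estimator with error below $\delta/2$ would then, with probability at least $1/4$, be at distance less than $\delta/2$ from both parameter values. This is impossible, so $\mathcal E(\vartheta)\ge\delta/2$. $\square$

## Appendix C: Proof of the Upper Bound

Fix $\zeta>0$ with $(1+4\zeta)\epsilon_0+\zeta<1/2$. Fix $\beta\in(0,1/4)$ such that $\gamma=(1+\beta)/(1-\beta)$ satisfies $\gamma^d<1+\zeta$, and put $\alpha=1/(32(K+1))$.

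In both cases $hm\le2\kappa\ell$ and $\lambda^{-1/2}\le\Delta\le2\lambda^{-1/2}$. Hence the cells cover at least $(1-2\kappa)^dN$ sites, $M\ge\{n/(4\kappa\ell)\}^d$, and $\Lambda\asymp\sqrt\lambda$ for large $\lambda$. We take $\kappa$ small enough that

$$\gamma^d(1-2\kappa)^{-d}\le1+\zeta,\qquad(\alpha M)^{-1/2}\le\zeta,\tag{C-1}$$

and reduce it once more in Section C.2. All limits below are as $\lambda\to\infty$, uniformly in $\boldsymbol\theta,\phi,\tau$ and $n$.

### C.1. Decoding a Line

Let a polynomial of degree at most $D<m$ be bounded by one at $D+1$ points of $[m]$. In Lagrange's formula, the denominator for the $j^{th}$ smallest node, $0\le j\le D$, has modulus at least $j!(D-j)!$. Summing over $j$, the polynomial is bounded by

$$\frac{(2m)^D}{D!}\le e^{2m}\ \text{ on }[m],\qquad\frac{(4m)^D}{D!}\le e^{4m}\ \text{ on the complex disc }|z|\le m.\tag{C-2}$$

Consider a value $y$ with a weight $w\in[0,1]$. Its *loss* relative to a target $x$, at tolerance $\eta$, is $(1-w)/2$ if $|y-x|\le\eta$ and $(1+w)/2$ otherwise.

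**Lemma C.1.** *There is a procedure which takes a tolerance $\eta$ and pairs $(y_t,w_t)_{t\in[m]}$, solves at most $m$ linear programs, and returns $m$ new pairs with the following property. For every polynomial $p$ of degree at most $k$, with targets $p(t)$, the loss of each output pair at tolerance $e^{11m}\eta$ is at most $\gamma$ times the average input loss at tolerance $\eta$.*

*Proof.* Call $t$ *good* if $|y_t-p(t)|\le\eta$, and *bad* otherwise.

*Candidates.* For $T\subset[m]$ with $|T|>k$, put $D=\lfloor(|T|-k-1)/2\rfloor$. Look for a polynomial $P_0$ of degree $D$ with leading coefficient $1/D!$, and a polynomial $P_1$ of degree at most $D+k$, such that

$$|P_0(t)|\le e^m,\qquad|P_1(t)-y_tP_0(t)|\le e^m\eta\qquad(t\in T).$$

This is a linear feasibility problem. Suppose it has a solution. By Lagrange's formula for the leading coefficient, any $D+1$ integers include one where $|P_0|\ge2^{-D}$. Thus $|P_0|\ge2^{-m}$ at no fewer than $m-D\ge k+1$ points of $[m]$. The *candidate* from $T$ is the polynomial interpolating $P_1/P_0$ at $k+1$ of these points.

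Suppose that $T$ has at most $D$ bad points. The problem is then feasible: take $P_0$ with its $D$ roots in $[m]$, including these bad points, and $P_1=pP_0$. Moreover, every solution has $|P_1-pP_0|\le2e^m\eta$ at the good points of $T$, which number at least $D+k+1$. Applying (C-2) to this difference, dividing by $P_0$, and applying (C-2) again shows that the candidate is within $2^{m+1}e^{5m}\eta\le e^{7m}\eta$ of $p$ on $[m]$.

*Selection.* Form the candidates from the sets $T_u=\{t:w_t>u\}$, $0\le u<1$, of which at most $m$ are distinct and nonempty. Add the zero polynomial. Give a candidate $q$ the score $m^{-1}\sum_t\pm w_t$, with a plus sign exactly when $|y_t-q(t)|\le2e^{7m}\eta$. Let $\hat p$ have the largest score $\hat S$, and return the pairs $(\hat p(t),\max\{\hat S,0\})$.

Put $S=m^{-1}\sum_t\pm w_t$, with a plus sign at the good points. The average input loss is $(1-S)/2$. If $S+\hat S>2\beta$, more than $k$ points have a plus sign in both sums. By (C-2), we then have

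$$|\hat p-p|\le3e^{9m}\eta\le e^{11m}\eta\quad\text{on }[m].\tag{C-3}$$

First suppose that $S>\beta$. The quantity $mS$ is the integral over $u$ of the number of good points minus the number of bad points in $T_u$. For some $u$ this difference is at least $k+1$, so $T_u$ has at most $D$ bad points. Its candidate has score at least $S$. Hence $\hat S\ge S$ and (C-3) holds, so each output loss is at most $(1-S)/2$.

Now suppose that $S\le\beta$. Either (C-3) holds, and each output loss is at most $1/2$, or the output weight is at most $2\beta-S$. In both situations each output loss is at most $(1-S+2\beta)/2\le\gamma(1-S)/2$. $\square$

### C.2. Decoding a Cell

Let $p_B$ be the Taylor polynomial of total degree $k$ of $v\mapsto X(t_B+hv)$ at zero, and put $j=k+1\ge\beta m$. A $j^{th}$ derivative of $X$ in a unit direction has variance at most $C(2j)!/\{j!(a_1\phi^2)^j\}$. The integral form of the remainder and the bound $(2j)!/j!^3\le(4e/j)^j$ give

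$$\mathbb E\{X(t_B+hv)-p_B(v)\}^2\le C\left(\frac{4e\,h^2|v|^2}{a_1\phi^2j}\right)^j.$$

For $v\in[0,mH/h]^d$, the expression in parentheses is at most $16ed\kappa/(a_1\beta)$. For $v\in[m]^d$, this bound can be multiplied by $(h/H)^2$.

Reduce $\kappa$ so that $\{16ed\kappa/(a_1\beta)\}^\beta\le e^{-4A}$ on $\boldsymbol\Theta$ and $\kappa\le1/(2A)$. A nugget occurs only in case (a), where $h=H$ and $\tau\le e^{-\lambda}\le e^{-2Am}$. By Chebyshev's inequality, with probability at least $1-Cm^de^{-2Am}$, all $v\in[m]^d$ satisfy

$$|Y_{t_B+hv}-p_B(v)|\le\eta,\qquad|X(t_B+Hv)-p_B(Hv/h)|\le e^{-Am}.\tag{C-4}$$

Assume (C-4), and let $u_B$ be the proportion of contaminated sites in $B$. Relative to $p_B$, the initial average loss is at most $u_B$. By Lemma C.1, each pass bounds the loss at a site by $\gamma$ times the average loss on its line. After the $d$ passes, every site therefore has loss at most $\gamma^du_B$, at tolerance $e^{11dm}\eta$.

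Call the cell *correct* if all its final values are within this tolerance of $p_B$. Since $w_B$ is the smallest weight,

$$1-w_B\le2\gamma^du_B\ \text{ if $B$ is correct},\qquad1+w_B\le2\gamma^du_B\ \text{ otherwise}.\tag{C-5}$$

For a correct cell, apply (C-2) in each variable. The interpolant of Step 1 is within $e^{15dm}\eta$ of $p_B$ on the polydisc of radius $m$. By Cauchy's estimate, each coefficient of total degree $l$ has error at most $e^{15dm}\eta\,m^{-l}$. Only the degrees $l\le k$ are retained, so for $v\in[m]^d$,

$$|\hat p_B(Hv/h)-X(t_B+Hv)|\le(k+1)^de^{15dm}\eta\,(H/h)^k+e^{-Am}\le e^{-m}.\tag{C-6}$$

### C.3. The Wavelet Moments

Put $U_B(x)=X(t_B+\frac{m+1}2H\mathbf 1+\phi x)$, so that $U_B(x_v)=X(t_B+Hv)$. This field has spectral density $\sum_is_i\rho_i$, with $\rho_i$ as in Section B.3. Define the ideal coefficients

$$V_B(z,\xi)=\int U_B(x)\psi_\xi(x-z)\,dx.$$

Let $T_{B,j}$ be defined as $\hat T_{B,j}$, with $V_B$ in place of $\hat V_B$. It averages $N_j=|\mathcal Z||\Xi_j|$ terms. We have $N_j\asymp\lambda^{d/2}$ for $j<2K$, and $N_j\asymp\lambda^d$ otherwise.

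*Covariances.* Write

$$V_B(z,\xi)=\tfrac{1+\mathrm i}2\,\mathcal G(z,\xi)+\tfrac{1-\mathrm i}2\,\mathcal G(z,-\xi),$$

where $\mathcal G(z,\xi)$ is the linear functional of $U_B$ with transfer function $e^{\mathrm i\omega\cdot z-|\omega-\xi|^2/2}$. A Gaussian integral shows that the contribution of component $i$ to $\mathbb E\,\mathcal G(z,\xi)\overline{\mathcal G(z',\xi')}$ has modulus

$$s_ib_i^{d/2}\exp\left\{-\frac{b_i}2(|\xi|^2+|\xi'|^2)-\frac{1-b_i}4(|z-z'|^2+|\xi-\xi'|^2)\right\}.$$

This contribution is real and positive when $z=z'$. It follows that $\operatorname{Var}V_B(z,\xi)=\nu_{\boldsymbol\theta}(\xi)$, and hence $\mathbb ET_{B,j}=\mu_j(\boldsymbol\theta)$.

Our frequencies have nonnegative coordinates, so $|\xi+\xi'|\ge|\xi-\xi'|$. Summing over $i$ with the Cauchy–Schwarz inequality gives, for all $z,z'\in\mathbb R^d$,

$$|\operatorname{Corr}(V_B(z,\xi),V_B(z',\xi'))|\le2e^{-c_0(|z-z'|^2+|\xi-\xi'|^2)},\tag{C-7}$$

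where $c_0=\min_{\boldsymbol\Theta}(1-b_K)/4$. Fix $L$ so that $\sum_{l\in\mathbb Z^{2d}\setminus\{0\}}2e^{-c_0L^2|l|^2}\le1/2$. The correlation matrix of the coefficients entering $T_{B,j}$ then has absolute off-diagonal row sums at most $1/2$.

*Distribution within a cell.* Put $T^*_{B,j}=\sqrt{N_j}\{T_{B,j}-\mu_j(\boldsymbol\theta)\}$. For standard normal variables with correlation $\varrho$ and a square-integrable function $g$, the covariance of their images under $g$ is at most $|\varrho|\operatorname{Var}g(Z)$ in modulus. Since $\operatorname{Var}\log Z^2=\pi^2/2$, we get $\operatorname{Var}T^*_{B,j}\le3\pi^2/4<9$. Moreover, for every $x_0>0$,

$$\mathbb P(\pm T^*_{B,j}>x)\le1-\Phi(x/3)+o(1)\quad\text{uniformly in }x\ge x_0.\tag{C-8}$$

To prove this we follow Breuer and Major (1983). Truncate the Hermite expansion of $\log Z^2$. By the covariance bound above, the resulting error in $T^*_{B,j}$ has arbitrarily small variance, uniformly in $N_j$. For the truncated sum, the diagram formula expresses a cumulant of order $p\ge3$ as a finite sum over connected graphs on $p$ vertices, with a correlation on each edge. Keeping only a spanning tree bounds each term by a constant times $N_j^{1-p/2}(3/2)^{p-1}$, which tends to zero. Thus every subsequential limit of $T^*_{B,j}$ is centered normal with variance at most $9$, and (C-8) follows.

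*Dependence between cells in case (a).* Consider two cells whose cubes have indices at sup-distance $l\ge1$. In units of $\phi$, their wavelet positions are at distance at least $l\Lambda-\Delta-\Lambda/2\ge l\Lambda/4$. Each within-cell correlation matrix has smallest eigenvalue at least $1/2$. By (C-7), the largest canonical correlation between the two coefficient vectors is therefore at most $4N_je^{-c_0l^2\Lambda^2/16}$. For large $\lambda$, these bounds sum to at most one over all other cubes.

For jointly Gaussian vectors, the correlation between square-integrable functions of the two vectors is bounded by their largest canonical correlation (Kolmogorov and Rozanov, 1960). Consequently, for either sign and any $x$,

$$\operatorname{Var}\left(\text{proportion of cells with }\pm T^*_{B,j}>x\right)\le1/M.\tag{C-9}$$

*Discretization.* Define $\tilde V_B$ as $\hat V_B$, but from the exact values $U_B(x_v)$. Take $\kappa'\le1/8$, so that all our frequencies satisfy $|\xi|\le4R\le1/\Delta$ for large $\lambda$.

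Extending the sum in $\tilde V_B$ to $v\in\mathbb Z^d$ changes it by at most $Ce^{-c\Lambda^2}$ in $L^2$, since the added points are at distance at least $\Lambda/4$ from $z$. By Poisson summation, the transfer functions of the extended sum and of $V_B$ differ by at most

$$\sum_\pm\sum_{l\in\mathbb Z^d\setminus\{0\}}e^{-|\omega\pm\xi+2\pi l/\Delta|^2/2}.$$

This is bounded everywhere, and it is at most $Ce^{-c/\Delta^2}$ for $|\omega|\le1/\Delta$. The other frequencies have spectral mass at most $Ce^{-c/\Delta^2}$. Hence there is $c_1>0$, not depending on $\kappa'$, with

$$\|\tilde V_B-V_B\|_{L^2}+e^{-m}\le Ce^{-c_1\lambda}.$$

Fix $\kappa'\le1/8$ with $8\kappa'^2\le c_1/4$. Each $V_B(z,\xi)$ then has standard deviation at least $ce^{-8R^2}\ge ce^{-c_1\lambda/4}$.

Call a cell *regular* if (C-4) holds and all the $\mathcal O(\lambda^d)$ coefficients used satisfy

$$|\tilde V_B-V_B|\le e^{-3c_1\lambda/4},\qquad|V_B|\ge e^{-c_1\lambda/2}.$$

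Regularity does not depend on the contamination, and by a union bound it has probability $1-o(1)$. For a regular and correct cell, (C-6) gives $|\hat V_B-\tilde V_B|\le Ce^{-m}$, and therefore

$$|\hat T_{B,j}-T_{B,j}|\le Ce^{-c_1\lambda/4}.\tag{C-10}$$

### C.4. Proof of Proposition 2.2

Set

$$x=3\Phi^{-1}\left(\tfrac12+(1+4\zeta)\epsilon+(\alpha M)^{-1/2}\right)\ \text{ in case (a)},\qquad x=3(\alpha\zeta)^{-1/2}\ \text{ in case (b)}.$$

By (C-1) and the choice of $\zeta$, the argument of $\Phi^{-1}$ stays away from one. In both cases,

$$c\epsilon\le x\le C\{\epsilon+(\ell/n)^{d/2}\}.$$

Fix $j$ and a sign, and let $\lambda$ be large enough given $\epsilon$. With probability at least $1-\alpha$, the proportion of cells with $\pm T^*_{B,j}>x$ is at most $\frac12-(1+3\zeta)\epsilon$. In case (a), this follows from (C-8), with its $o(1)$ term below $\zeta\epsilon$, together with (C-9) and Chebyshev's inequality. In case (b), the expected proportion is at most $9/x^2=\alpha\zeta$. Markov's inequality then bounds the proportion by $\zeta\le\frac12-(1+3\zeta)\epsilon$.

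Again by Markov's inequality, the proportion of irregular cells is at most $\zeta\epsilon$ with probability at least $7/8$. There are $4(K+1)$ choices of $j$ and sign, so all these events hold together with probability at least $3/4$. On their intersection, consider any $\epsilon$-contamination.

Let $\sigma_B=1$ if $\hat T_{B,j}>\mu_j(\boldsymbol\theta)+2x/\sqrt{N_j}$, and $\sigma_B=-1$ otherwise. Let $\sigma_B^0=1$ if $T^*_{B,j}>x$, and $\sigma_B^0=-1$ otherwise. For a regular and correct cell, (C-10) gives $\sigma_B\le\sigma_B^0$. By (C-5), every regular cell, whether correct or not, therefore satisfies

$$w_B\sigma_B\le\sigma_B^0+2\gamma^du_B.$$

An irregular cell satisfies $w_B\sigma_B\le\sigma_B^0+2$. By (C-1), the average of $\gamma^du_B$ is at most $(1+\zeta)\epsilon$. The average of $w_B\sigma_B$ is thus at most

$$-2(1+3\zeta)\epsilon+2(1+\zeta)\epsilon+2\zeta\epsilon=-2\zeta\epsilon<0.$$

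More than half of the total weight lies on cells with $\sigma_B=-1$, which bounds the weighted median from above. The opposite sign bounds it from below. Hence $|\hat\mu_j-\mu_j(\boldsymbol\theta)|\le2x/\sqrt{N_j}$ for all $j$. Comparing the objective in (2.1) at $\hat{\boldsymbol\theta}$ and at $\boldsymbol\theta$ gives

$$|\mu_j(\hat{\boldsymbol\theta})-\mu_j(\boldsymbol\theta)|\le Cx/\sqrt{N_j}.\tag{C-11}$$

For $j<2K$, the number $e^{\mu_j(\boldsymbol\theta)}$ is the $j^{th}$ moment of the measure with masses $s_ib_i^{d/2}$ at the distinct, ordered points $e^{-b_i}$. These $2K$ moments determine $\boldsymbol\theta$, because Vandermonde matrices are invertible. Their Jacobian is a confluent Vandermonde matrix up to invertible factors. As $\boldsymbol\Theta$ is compact, the inverse map is Lipschitz. By (C-11), every coordinate therefore has error at most $Cx\lambda^{-d/4}$.

For $j\in\{2K,2K+1\}$, let $\bar\xi_j^2$ be the average of $|\xi|^2$ over $\Xi_j$. By (C1), uniformly on $\boldsymbol\Theta$,

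$$\mu_j(\boldsymbol\theta)=\log(s_1b_1^{d/2})-b_1\bar\xi_j^2+\mathcal O(e^{-c\lambda}).$$

The remainder is below $x\lambda^{-d/2}$ once $\lambda$ is large enough given $\epsilon$. The two values of $\bar\xi_j^2$ are at most $16R^2$ and differ by at least $5R^2$. Subtracting the two equations and using (C-11) gives $|\hat b_1-b_1|\le Cx\lambda^{-d/2-1}$, and hence the same bound for $\hat a_1$. Substituting back gives $|\hat s_1-s_1|\le Cx\lambda^{-d/2}$. The upper bound on $x$ completes the proof. $\square$

## Appendix D: Proof of Proposition 3.1

The function $\bar\chi$ is smooth on $(0,\infty)$. Since $\bar\chi'(1)\ne0$, we can choose $\varrho>0$ with $\bar\chi(1/\varrho)\ne0$. Multiply the observations in the patch $\{t\in G:t_1\le\epsilon n\}$ by $\varrho$.

All but a proportion $\mathcal O(1/n)$ of the wavelet coefficients are computed entirely inside or entirely outside the patch. The field is ergodic and $\chi$ is bounded and continuous. Hence, at every scale, the averaged estimating function evaluated at $x\nu_j(\boldsymbol\theta)$ converges in probability, locally uniformly in $x>0$, to

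$$(1-\epsilon)\bar\chi(x)+\epsilon\bar\chi(x/\varrho).$$

By the implicit function theorem, for small $\epsilon$ this function has exactly one zero in a fixed neighbourhood of one. The zero is simple and equals

$$x_\epsilon=1-\epsilon\,\frac{\bar\chi(1/\varrho)}{\bar\chi'(1)}+\mathcal O(\epsilon^2).$$

It depends on neither the scale nor $\phi$. Thus $\hat{\boldsymbol\nu}$ converges in probability to $x_\epsilon^2\boldsymbol\nu(\boldsymbol\theta)=\boldsymbol\nu(\boldsymbol\theta_\epsilon)$, where $\boldsymbol\theta_\epsilon$ is obtained from $\boldsymbol\theta$ by multiplying every sill by $x_\epsilon^2$.

For small $\epsilon$ we have $\boldsymbol\theta_\epsilon\in\boldsymbol\Theta$. Compactness, continuity and (C6) then imply that the RGMWM converges in probability to $\boldsymbol\theta_\epsilon$. Finally, $s_i|x_\epsilon^2-1|\ge c_*\epsilon$ for all small $\epsilon$. $\square$
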